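# A Derivative-Free Projection Method for Strongly Monotone Lipschitz Equations with Nearly Optimal Dependence on the Jacobian Singular Values

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** On a symmetric positive definite linear system, a few large eigenvalues cost the conjugate gradient method only a few steps. We determine how much of this survives for nonlinear, nonsmooth equations. Let $H$ be Lipschitz and $\mu$-strongly monotone on $\mathbb R^n$, and let the $j$th singular value of its Jacobian be at most $s_j$ almost everywhere, where $s_1\ge s_2\ge\dots\ge2\mu$. Nothing is assumed about the singular vectors or the continuity of the Jacobian. We give a deterministic projection method that solves $H(x)=0$ to a prescribed relative accuracy with $\min_j js_j/\mu$ evaluations of $H$, up to logarithmic factors independent of $n$. For gradient mappings, a variant needs $\min_j j\sqrt{s_j/\mu}$ evaluations, up to such factors. For every such sequence $(s_j)$, both bounds are optimal up to logarithmic factors in sufficiently high dimension, even among randomized methods. Only evaluations of $H$ are counted.

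**INDEX TERMS** Monotone equations, projection method, conjugate gradients, singular values, evaluation complexity, image restoration.

## I. INTRODUCTION

We study how many evaluations of a Lipschitz mapping $H:\mathbb R^n\to\mathbb R^n$ are needed to solve

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex and, for some $\mu\ge0$,

$$\langle H(x)-H(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\forall x,y\in\mathbb R^n. \tag{2}$$

Such a mapping is called monotone, and strongly monotone if $\mu>0$. These equations arise in proximal algorithms [1] and in sparse signal and image recovery [2].

The hyperplane projection method of Solodov and Svaiter [3] has been combined with many conjugate gradient (CG) directions. In particular, Aji et al. [4] adapted a direction designed for differentiable equations to mappings that are only Lipschitz and monotone, and asked how effective the resulting conjugate descent method is. Their convergence argument uses descent and boundedness of the direction. The plain direction $-H(x_k)$ has both properties, so such an argument cannot show a benefit from CG.

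For an $L$-Lipschitz mapping, the standard guarantee is $O(L/\mu)$ evaluations per digit of accuracy [5], or $O(\sqrt{L/\mu})$ for a gradient mapping [6]. Cutting plane methods depend only logarithmically on $L/\mu$, but their cost grows with $n$; see [7]–[9].

Linear CG does better because it responds to the whole spectrum. If the eigenvalues of a symmetric matrix are $s_1\ge s_2\ge\dots\ge\mu$, then, up to a logarithmic factor, CG needs at most

$$\min_j\big(j+\sqrt{s_j/\mu}\,\big) \tag{3}$$

steps [10]. Moret [11] gave singular value bounds for GMRES.

The nonlinear results known to us require more than a bound on the spectrum. The closest is that of Liu et al. [12], who use pointwise decay of the Hessian eigenvalues. Outside the quadratic case, they need a Lipschitz Hessian and pay a power of its Lipschitz constant. Doikov and Rodomanov [13] precondition with one fixed, known curvature matrix. Gladin et al. [14] use a known splitting of the variables into a small and a large block. The improved rates of the quasi-Newton method of Jiang and Mokhtari [15] require Lipschitz regularity of the Jacobian and involve $n$. Zhang and Sra [16] minimize piecewise smooth functions at a cost that grows with the number of pieces.

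This leaves a basic question in the setting of [4]. Suppose that the Jacobians of $H$ all have a favorable spectrum, while their singular vectors change arbitrarily from point to point. Can a method that sees only values of $H$ benefit, and by how much?

Assume that $\mu>0$ and that the $j$th singular value of $H'(x)$ is at most $s_j$ for almost every $x\in\mathbb R^n$. Put

$$N_{\rm mon}=\min_{j\ge1}\ j\,\frac{s_j}{\mu},\qquad N_{\rm grad}=\min_{j\ge1}\ j\sqrt{\frac{s_j}{\mu}}. \tag{4}$$

We prove that $\widetilde O(N_{\rm mon})$ evaluations reduce the distance to the solution by a factor $\varepsilon$, and that $\widetilde O(N_{\rm grad})$ suffice for gradient mappings. Here $\widetilde O$ hides a fixed power of $\log(2s_1/(\mu\varepsilon))$. We also prove lower bounds that match up to logarithmic factors, for every sequence with $s_j\ge2\mu$, when $\Omega=\mathbb R^n$, $n$ is large and $\varepsilon\le1/20$.

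Thus a few very large singular values remain cheap, even when their directions move discontinuously. However, the sum in (3) necessarily becomes a product. For example, let $s_j=2\mu+Lj^{-a}$ with $a>0$, and let $\kappa=L/\mu$. Up to logarithmic factors, the costs are as follows.

| Mapping | Number of evaluations |
|---|---|
| Symmetric affine, by CG | at most $\kappa^{1/(2+a)}$ |
| Nonlinear gradient | $\kappa^{\min\{1/2,\,1/a\}}$, optimal |
| Nonlinear strongly monotone | $\kappa^{\min\{1,\,1/a\}}$, optimal |

Polynomial decay therefore improves the classical exponent exactly when $a>1$ for strongly monotone mappings, and exactly when $a>2$ for gradient mappings.

Section II describes the method and proves the upper bounds. Section III constructs the worst-case problems and gives two applications in image restoration. Section IV concludes.

## II. ALGORITHM: MOTIVATION AND COMPLEXITY RESULT

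**Definition 1:** We write $P_\Omega$ for the Euclidean projection onto $\Omega$, which is nonexpansive. The singular values of a matrix $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, continued by zeros. Lebesgue measure on a subspace is denoted by $|\cdot|$. All constants in $O(\cdot)$ are absolute.

We use the following assumptions.

$(G_1)$ Inequality (2) holds with some $\mu\ge0$.

$(G_2)$ The mapping $H$ is Lipschitz, and $\sigma_j(H'(x))\le s_j$ for all $j$ and almost every $x\in\mathbb R^n$. The numbers $s_j$ are positive, nonincreasing and at least $\mu$.

$(G_3)$ Problem (1) has a solution $\bar x$.

The Jacobian exists almost everywhere by Rademacher's theorem, and $s_1$ is a Lipschitz constant of $H$. No algorithm below evaluates a Jacobian.

Fix an integer $r\ge1$ and set

$$\lambda=10^4s_r,\qquad M=3+s_1/\lambda,\qquad m=\lceil2\cdot10^4\,r\log M\rceil. \tag{5}$$

At a point $x$, our direction approximates $p(x)-x$, where $p(x)$ is the unique zero of

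$$F_x(w)=w-x+H(w)/\lambda. \tag{6}$$

The mapping $F_x$ is $M$-Lipschitz, and $F_x-I$ is monotone.

The motivation is that a bound on singular values controls how much $F_x$ expands volume, whatever the singular vectors are. We exploit this with the center of gravity method [17], [18], using a Gaussian measure in place of volume. Centroids of log-concave priors have been used in a related way for linear classification [19].

**Algorithm 1 (HALVE)**

**Step 0.** Given $F=F_x$, a point $c$ and $R>0$, let $\Gamma$ be the Gaussian measure with mean $c$ and covariance $\omega^2I$, where $\omega^2=4R^2/m$. Set $C_0=\mathbb R^n$.

**Step 1.** For $i=1,\dots,m$, let $w_i$ be the centroid of $\Gamma$ restricted to $C_{i-1}$. If $F(w_i)=0$, return $w_i$. Otherwise set
$$C_i=\{w\in C_{i-1}:\langle F(w_i),w_i-w\rangle\ge0\}.$$

**Step 2.** Choose weights $\alpha_i\ge0$ with sum one that minimize
$$\operatorname{gap}(\alpha)=\max_{\|q-c\|\le R}\ \sum_i\alpha_i\langle F(w_i),w_i-q\rangle,$$
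and return $\sum_i\alpha_iw_i$.

Step 2 computes an accuracy certificate in the sense of [8]. By the symmetry of $\Gamma$,

$$w_i\in c+\operatorname{span}\{F(w_1),\dots,F(w_{i-1})\}. \tag{7}$$

As in CG, therefore, the search takes place in the span of the earlier residuals.

For $\eta\in(0,1)$, define $p_\eta(x)$ as follows. If $H(x)=0$, put $p_\eta(x)=x$. Otherwise start with $c=x$ and $R=\|H(x)\|/\lambda$. Replace $(c,R)$ by $(\mathrm{HALVE}(F_x,c,R),R/2)$ a total of $\lceil\log_2(M/\eta)\rceil$ times, and return the last $c$.

**Algorithm 2 (Projection method)**

**Step 0.** Choose $x_0\in\Omega$. Set $\eta=1/(4M)$ and $k=0$.

**Step 1.** If $H(x_k)=0$, stop.

**Step 2.** Compute $z_k=p_\eta(x_k)$ and $d_k=z_k-x_k$.

**Step 3.** Set
$$x_{k+1}=P_\Omega[x_k-\zeta_kH(z_k)],\qquad \zeta_k=\frac{\langle H(z_k),x_k-z_k\rangle}{\|H(z_k)\|^2}.$$

**Step 4.** Increase $k$ by one and return to Step 1.

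Assumptions $(G_1)$ and $(G_2)$ are in force in the next three lemmas.

**Lemma 1:** Let $F=F_x$ and $p=p(x)$, and let $V$ be a subspace of dimension $\nu\ge1$. Then $\Phi(v)=P_VF(p+v)$ is a homeomorphism of $V$. Every Borel function $g\ge0$ on $V$ satisfies

$$\int_Vg(\Phi^{-1}(y))\,dy\le\Lambda\int_Vg(v)\,dv,\qquad \Lambda=M^{r-1}(1+10^{-4})^\nu. \tag{8}$$

**Proof:** For $a\in V^\perp$, put $\Phi_a(v)=P_VF(p+a+v)$. This mapping is Lipschitz and $1$-strongly monotone. Hence it is a bijection of $V$ with a $1$-Lipschitz inverse.

By Fubini's theorem, for almost every $a$, the bounds in $(G_2)$ hold at almost every point of $p+a+V$. At these points $\sigma_1(F')\le M$ and $\sigma_r(F')\le1+10^{-4}$. Compression to $V$ does not increase singular values, so $|\det\Phi_a'|\le\Lambda$. The area formula gives $|\Phi_a(S)|\le\Lambda|S|$ for Borel sets $S\subseteq V$.

Take a sequence of such $a$ tending to zero. We have $\|\Phi_a^{-1}(y)-\Phi^{-1}(y)\|\le M\|a\|$. If $S$ is open, every point of $\Phi(S)$ therefore lies in $\Phi_a(S)$ eventually. Fatou's lemma gives $|\Phi(S)|\le\Lambda|S|$. Outer regularity extends this inequality to Borel sets, and (8) follows. □

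We need the following form of Grünbaum's inequality [20, Lemma 5.12]. *For a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$.* It shows that Algorithm 1 is well defined and that, if it reaches Step 2,

$$\Gamma(C_m)\le(1-1/e)^m\le(3/4)^m. \tag{9}$$

The next lemma is the main step. Its proof maps a Gaussian vector through $\Phi^{-1}$ to obtain a random point that nearly satisfies all the cuts. Changes of Gaussian measure under monotone shifts are classical [21].

**Lemma 2:** If $\|c-p(x)\|\le R$, then Algorithm 1 returns a point within $R/2$ of $p(x)$.

**Proof:** Write $p=p(x)$, and assume that Step 2 is reached. By convexity and strong monotonicity,
$$\Big\|\sum_i\alpha_iw_i-p\Big\|^2\le\sum_i\alpha_i\langle F(w_i),w_i-p\rangle\le\operatorname{gap}(\alpha).$$
It suffices to show that the smallest gap is at most $R^2/4$. Suppose not. By the minimax theorem, there is $q$ with

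$$\|q-c\|\le R,\qquad\langle F(w_i),w_i-q\rangle>R^2/4\quad(1\le i\le m). \tag{10}$$

Let $V$ be spanned by $p-c$, $q-c$ and the $F(w_i)$. Its dimension satisfies $\nu\le m+2$. By (7), each $v_i=w_i-p$ lies in $V$. Take $\Phi$ and $\Lambda$ from Lemma 1. Then $\Phi(0)=0$ and $\Phi(v_i)=F(w_i)$, and (5) gives

$$\log\Lambda\le\frac m{20000}+\frac{m+2}{10^4}\le\frac m{5000}. \tag{11}$$

*A random comparison point.* Let $Y$ be a centered Gaussian vector in $V$ with covariance $\omega^2I$ and density $\phi$. Put
$$X=\Phi^{-1}(Y),\qquad U=Y-X,\qquad \Delta=\|Y\|^2-\|X\|^2=\|U\|^2+2\langle U,X\rangle.$$
Since $\Phi-I$ is monotone and vanishes at zero, $\langle U,X\rangle\ge0$. By (8),

$$\mathbb E\,e^{\Delta/(2\omega^2)}=\int_V\phi(\Phi^{-1}(y))\,dy\le\Lambda. \tag{12}$$

Set $\beta=R/12$ and $v_0=\frac{11}{12}p+\frac1{12}q-c$, so that $\|v_0\|\le R$. Let $\mathcal E$ be the event
$$\Delta\le\beta^2,\qquad\langle v_i,Y\rangle\le\beta\|v_i\|\quad(0\le i\le m).$$
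Note that $\beta^2/(2\omega^2)=m/1152$ and $m\ge20000$. Markov's inequality applied to (12), the Gaussian tail bound and (11) give
$$\Pr(\mathcal E^c)\le(\Lambda+m+1)e^{-m/1152}\le\tfrac12.$$
On $\mathcal E$ we have $\|U\|\le\beta$ and $\langle U,X\rangle\le\beta^2/2$.

*The cuts.* On $\mathcal E$, monotonicity of $\Phi-I$ gives, for $1\le i\le m$,
$$\begin{aligned}
\langle F(w_i),v_i-X\rangle&\ge\langle v_i+U,v_i-X\rangle\\
&=\|v_i\|^2-\langle v_i,Y\rangle+2\langle v_i,U\rangle-\langle U,X\rangle\\
&\ge\|v_i\|^2-3\beta\|v_i\|-\beta^2/2\\
&\ge-3\beta^2=-R^2/48.
\end{aligned}$$
Combining this with (10), we see that
$$Z=\tfrac{11}{12}(p+X)+\tfrac1{12}q=c+v_0+\tfrac{11}{12}X$$
satisfies $\langle F(w_i),w_i-Z\rangle\ge0$ for every $i$. Thus $Z\in C_m$ on $\mathcal E$.

*The remaining measure.* On $\mathcal E$ we also have $\langle v_0,X\rangle\le2\beta R$. Since $\|X\|\le\|Y\|$, it follows that $\|Z-c\|^2\le\frac43R^2+\|Y\|^2$. Hence $\phi(Z-c)\ge e^{-m/6}\phi(Y)$.

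The normals of all the cuts lie in $V$, so $\Gamma(C_m)=\int_V\mathbf 1_{C_m}(c+v)\phi(v)\,dv$. Apply (8) to
$$g(v)=\mathbf 1_{C_m}\big(c+v_0+\tfrac{11}{12}v\big)\,\phi\big(v_0+\tfrac{11}{12}v\big).$$
This gives
$$\tfrac12e^{-m/6}\le\Lambda\,(12/11)^\nu\,\Gamma(C_m).$$
By (11) and $\nu\le m+2$, we obtain $\Gamma(C_m)\ge e^{-0.26m}$. This contradicts (9), because $\log(4/3)>0.28$. □

**Lemma 3:** The point $p_\eta(x)$ is computed with $O(r\log M\log(M/\eta))$ evaluations of $H$, and
$$\|p_\eta(x)-p(x)\|\le\eta\|x-p(x)\|.$$

**Proof:** The initial radius equals $\|F_x(x)\|$, which lies between $\|x-p(x)\|$ and $M\|x-p(x)\|$. Apply Lemma 2 repeatedly. Each call uses at most $m$ evaluations. □

The outer analysis follows the hybrid projection-proximal argument of [1].

**Theorem 1:** Suppose that $(G_1)$–$(G_3)$ hold, and let $r\ge1$. Then Algorithm 2 stops at, or converges to, a solution of (1). If $\mu>0$ and $\varepsilon\in(0,1)$, it reaches $\|x_k-\bar x\|\le\varepsilon\|x_0-\bar x\|$ within

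$$O\Big(\frac{r s_r}{\mu}\,\log^2\frac{2s_1}{s_r}\,\log\frac2\varepsilon\Big) \tag{13}$$

evaluations. The best choice of $r$ gives $\widetilde O(N_{\rm mon})$.

**Proof:** Put $e_k=F_{x_k}(z_k)$. Lemma 3 gives
$$\|e_k\|\le\tfrac14\|x_k-p(x_k)\|,\qquad\|d_k\|\ge\tfrac34\|x_k-p(x_k)\|>0.$$
Thus $\|e_k\|\le\|d_k\|/3$. Since $H(z_k)=\lambda(e_k-d_k)$,
$$-\langle H(z_k),d_k\rangle\ge\tfrac23\lambda\|d_k\|^2,\qquad\|H(z_k)\|\le\tfrac43\lambda\|d_k\|.$$
Consequently $\zeta_k\ge3/(8\lambda)$ and $\zeta_k\|H(z_k)\|\ge\|d_k\|/2$. For any solution $\bar x$, nonexpansiveness of $P_\Omega$ and (2) yield

$$\begin{aligned}
\|x_{k+1}-\bar x\|^2&\le\|x_k-\bar x\|^2-\zeta_k^2\|H(z_k)\|^2-2\zeta_k\langle H(z_k),z_k-\bar x\rangle\\
&\le\|x_k-\bar x\|^2-\frac14\|d_k\|^2-\frac{3\mu}{4\lambda}\|z_k-\bar x\|^2.
\end{aligned} \tag{14}$$

So $\{x_k\}$ is bounded and $d_k\to0$. Hence $H(z_k)\to0$ and $H(x_k)\to0$. Every cluster point solves (1), and (14) applied to one of them shows that the whole sequence converges.

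Finally, $3\mu/(4\lambda)\le1/4$ and $\|x_k-\bar x\|^2\le2\|d_k\|^2+2\|z_k-\bar x\|^2$. Therefore
$$\|x_{k+1}-\bar x\|^2\le\Big(1-\frac{3\mu}{8\lambda}\Big)\|x_k-\bar x\|^2.$$
Each iteration uses $O(r\log^2M)$ evaluations, which proves (13). □

For gradient mappings we replace the outer projection step by an accelerated proximal step, following Güler [22].

**Theorem 2:** Suppose that $(G_1)$–$(G_3)$ hold with $\mu>0$, and that $H=\nabla f$. For every $r\ge1$ and $\varepsilon\in(0,1)$, a deterministic method finds $x\in\Omega$ with $\|x-\bar x\|\le\varepsilon\|x_0-\bar x\|$ within
$$O\Big(r\sqrt{\frac{s_r}\mu}\,\log^2\frac{2s_1}\mu\,\log\frac{2s_1}{\mu\varepsilon}\Big)$$
evaluations of $H$. The best choice of $r$ gives $\widetilde O(N_{\rm grad})$.

**Proof:** Let $\chi=\sqrt{\mu/(\mu+\lambda)}$ and $\eta=\chi^2/6$. Starting from $v_0=x_0$, iterate
$$y_k=\frac{x_k+\chi v_k}{1+\chi},\qquad x_{k+1}=p_\eta(y_k),\qquad v_{k+1}=(1-\chi)v_k+\chi y_k+\frac{x_{k+1}-y_k}\chi.$$

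The Moreau envelope $\varphi(y)=\min_w\{f(w)+\frac\lambda2\|w-y\|^2\}$ is $\chi^2\lambda$-strongly convex and is minimized at $\bar x$. Its gradient $\lambda(y-p(y))$ is $\lambda$-Lipschitz. With $p$ in place of $p_\eta$, the iteration is Nesterov's method for $\varphi$. From any pair $(x_k,v_k)$, one step of that method multiplies
$$\mathcal L_k=\varphi(x_k)-\varphi(\bar x)+\tfrac12\chi^2\lambda\|v_k-\bar x\|^2$$
by at most $1-\chi$; see [6], [23].

The function $\sqrt{\varphi-\varphi(\bar x)}$ is $\sqrt{\lambda/2}$-Lipschitz, because $\|\nabla\varphi\|^2\le2\lambda(\varphi-\varphi(\bar x))$. An error $e$ in $x_{k+1}$ causes an error $e/\chi$ in $v_{k+1}$. It therefore changes $\sqrt{\mathcal L_{k+1}}$ by at most $\sqrt\lambda\,\|e\|$. By Lemma 3,
$$\|e\|\le\eta\|y_k-p(y_k)\|\le\eta\|y_k-\bar x\|\le\frac\eta\chi\sqrt{2\mathcal L_k/\lambda}.$$
Hence
$$\sqrt{\mathcal L_{k+1}}\le\Big(1-\frac\chi2+\frac{\sqrt2\,\chi}6\Big)\sqrt{\mathcal L_k}\le\Big(1-\frac\chi4\Big)\sqrt{\mathcal L_k}.$$

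Since $\mathcal L_0\le\lambda\|x_0-\bar x\|^2$, both $x_k$ and $y_k$ lie within $(\sqrt2/\chi)(1-\chi/4)^k\|x_0-\bar x\|$ of $\bar x$. Return $P_\Omega(x_k)$ after $O(\chi^{-1}\log(2/(\chi\varepsilon)))$ iterations, and count the evaluations by Lemma 3. □

**Corollary 1:** Suppose that $(G_1)$–$(G_3)$ hold.

(a) If $\mu>0$, the bound $\widetilde O(N_{\rm mon})$, and the bound $\widetilde O(N_{\rm grad})$ for gradient mappings, can be attained knowing only $\mu$ and $s_1$.

(b) Let $\mu=0$ and $\Omega=\mathbb R^n$, and let a bound $R\ge\|x_0-\bar x\|$ be known. A point with $\|H(x)\|\le\delta$ can be found with $\min_j j(1+s_jR/\delta)$ evaluations, up to a factor polynomial in $\log(2+s_1R/\delta)$.

**Proof:** (a) Interleave the runs in which $r$ and the guess for $s_r/\mu$ range over the powers of two in $[1,2s_1/\mu]$. Stop at the first evaluated point $x$ with $\|H(x)\|\le\varepsilon\mu\|H(x_0)\|/s_1$, and return $P_\Omega(x)$. This test certifies relative error at most $\varepsilon$. It is passed once the relative error is at most $\varepsilon\mu^2/s_1^2$.

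A minimizer $j$ in (4) is at most $s_1/\mu$. So one of the $O(\log^2(2s_1/\mu))$ runs has $r\in[j,2j)$ and a guess for $s_r$ in $[s_j,2s_j)$. The preceding proofs use only upper bounds on $\sigma_1$ and $\sigma_r$, so they apply to that run.

(b) Put $\mu'=\delta/(2R)$, and apply Theorem 1 to $H(x)+\mu'(x-x_0)$. By monotonicity, its zero $x'$ satisfies $\langle x_0-x',x'-\bar x\rangle\ge0$. Hence $\|x'-x_0\|\le R$ and $\|H(x')\|\le\delta/2$. It suffices to approximate $x'$ within $\delta/(2s_1)$. □

**Remark 1:** By (7), the method stores $O(m)$ vectors of length $n$, and each centroid is an integral in dimension less than $m$. The cost of these integrals is not counted in the theorems. Lemma 2 needs only centers that satisfy (7) and whose cuts remove a quarter of the remaining measure. This leaves room for the sampled centers of [20], [24].

## III. WORST-CASE TEST PROBLEMS

We now show that (4) cannot be improved by more than logarithmic factors. We use a chain of coordinates with increasing offsets, hidden by a random rotation, as in [7], [25], [26].

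The new ingredient is a fan of penalties of different stiffness on each coordinate. The stiff penalties keep the later coordinates hidden. The softer ones prevent many stiff penalties from being active at the same point. The notation of this section is independent of the working notation of Section II.

Let $b\ge4$ be an integer, and let $K=2^b$, $\mu=1/(32K)$ and $\theta\in\{0,1\}$. For integers $|l|\le2b$, put
$$a_l=K^{1-\theta}2^{-|l|},\qquad\beta_l=2+\frac l{2b}\in[1,3].$$
Given orthonormal vectors $u_1,\dots,u_K\in\mathbb R^n$, write
$$\xi_j=\langle u_j,x\rangle,\qquad\rho=\sqrt{1+\|x\|^2},\qquad\tau=\frac{\rho}{160K^2}.$$
Define the forces $\pi_{jl}$ and the levels $y_j$, for $1\le j\le K$, by

$$\begin{gathered}
\pi_{jl}=a_l(y_j-\beta_l\xi_j)_+,\qquad q_j=\sum_l\pi_{jl},\qquad Q=\sum_jq_j,\\
y_j=2K-j-\tau-Q-\theta\sum_{i\le j}q_i.
\end{gathered} \tag{15}$$

To see that this determines $\pi$, put $\psi_{jl}(x)=\beta_l\xi_j+\tau-2K+j$. Let $D$ be diagonal with entries $a_l$, and let $(E\pi)_{jl}=Q+\theta\sum_{i\le j}q_i$. For every real vector $\pi$,
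$$\langle E\pi,\pi\rangle=Q^2+\frac\theta2\Big(Q^2+\sum_jq_j^2\Big)\ge0.$$
System (15) is the linear complementarity problem
$$\min\{\pi,\ (D^{-1}+E)\pi+\psi(x)\}=0.$$
Its matrix is positive definite. It therefore has a unique solution, which is continuous and piecewise affine in $(\xi,\tau)$ [27]. Finally, define

$$H(x)=2\mu x-\sum_{j,l}\pi_{jl}(x)\nabla\psi_{jl}(x). \tag{16}$$

**Problem 1** is (16) with $\theta=1$. **Problem 2** is (16) with $\theta=0$. In both, $\Omega=\mathbb R^n$.

We will repeatedly use two consequences of (15):

$$y_j\le2K-\tau-Q,\qquad y_{j-1}-y_j=1+\theta q_j. \tag{17}$$

Call $(j,l)$ *active* if $\pi_{jl}>0$. Let $h_j$ be the largest $a_l$ such that $(j,l)$ is active, or zero if there is none. Let $h_{(i)}$ be the $i$th largest of the $h_j$.

**Lemma 4:** At every $x$, and for $1\le i\le K$,
$$h_{(i)}\le\frac{256b^2}K\Big(\frac Ki\Big)^{2-\theta}.$$

**Proof:** Put $h=h_{(i)}$. We may assume that $h>1/K$, so that $h>a_{\pm2b}$. Let $\mathcal J$ consist of $i$ indices with $h_j\ge h$.

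For $j\in\mathcal J$, choose an active $(j,l)$ with $a_l\ge h$. Then $|l|<2b$ and $\xi_j<y_j/\beta_l$. For $l'=l-\operatorname{sign}y_j$, we have $a_{l'}\ge h/2$ and
$$y_j-\beta_{l'}\xi_j\ge y_j\Big(1-\frac{\beta_{l'}}{\beta_l}\Big)\ge\frac{|y_j|}{6b}.$$
Therefore

$$q_j\ge\frac{h|y_j|}{12b}\qquad(j\in\mathcal J). \tag{18}$$

*Case $Q\ge4K$.* By (17), $|y_j|\ge Q/2$ for all $j$. Summing (18) gives $h\le24b/i$, which suffices for both values of $\theta$.

*Case $Q<4K$ and $\theta=0$.* The levels are at least one apart, so $\sum_{j\in\mathcal J}|y_j|\ge(i^2-1)/4$. For $i\ge2$, summing (18) gives $h\le256bK/i^2$. For $i=1$, use $h\le K$.

*Case $Q<4K$ and $\theta=1$.* Now $h\le1$. At most two levels have $|y_j|<1$. By (18), at most $12b/h$ indices of $\mathcal J$ have $|y_j|\ge4K$.

The other levels lie in the $2(b+2)$ intervals $\pm[2^t,2^{t+1})$, where $0\le t\le b+1$. By (17) and (18), successive indices of $\mathcal J$ in one such interval have levels at least $h2^t/(12b)$ apart. Each interval thus contains at most $1+12b/h\le13b/h$ of them. Altogether, $i\le(2b+6)\cdot13b/h\le46b^2/h$. □

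**Lemma 5:** The mapping (16) is Lipschitz and $\mu$-strongly monotone, and it is a gradient mapping when $\theta=0$. There is an absolute constant $C\ge1$ such that, almost everywhere,

$$\sigma_j(H')\le Cb^2\mu\,(K/j)^{2-\theta}\quad(j\le K+1),\qquad\sigma_j(H')\le2\mu\quad(j>K+1). \tag{19}$$

**Proof:** If $Q>0$, then $y_j>-3\|x\|$ for some $j$. So (17) gives $Q\le2K+3\|x\|\le5K\rho$. Since $0\preceq\nabla^2\rho\preceq I/\rho$,

$$0\preceq Q\,\nabla^2\tau\preceq\mu I. \tag{20}$$

The active set is locally constant off finitely many hyperplanes in $(\xi,\tau)$. Their preimages in $\mathbb R^n$ are null sets, being zero sets of nonzero real analytic functions.

At any other point, let $W$ be $D$ with its inactive entries replaced by zero. Locally $\pi=-W(\psi+E\pi)$, and hence
$$\pi=-W^{1/2}SW^{1/2}\psi,\qquad S=(I+W^{1/2}EW^{1/2})^{-1}.$$
Since $E+E^T\succeq0$, we have $\|S\|\le1$ and $S+S^T\succeq0$. With $G=W^{1/2}\psi'(x)$, differentiation of (16) gives

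$$H'=2\mu I-Q\,\nabla^2\tau+G^TSG. \tag{21}$$

By (20), the symmetric part of $H'$ is at least $\mu I$. If $\theta=0$, then $E$, $S$ and $H'$ are symmetric. Also $\operatorname{rank}G\le K+1$, which proves the second bound in (19).

Write $G=G_0+G_1$, where $G_0$ has rows $\sqrt{W_{jl}}\,\beta_lu_j^T$ and $G_1$ has rows $\sqrt{W_{jl}}\,\nabla\tau^T$. We have
$$G_0^TG_0=\sum_j\Big(\sum_lW_{jl}\beta_l^2\Big)u_ju_j^T,\qquad\sum_lW_{jl}\beta_l^2\le36h_j,$$
and $\|G_1\|^2\le3K^2\|\nabla\tau\|^2\le\mu$. Consequently, for $1\le i\le K$,
$$\sigma_{2i-1}(G^TSG)\le\sigma_i(G)^2\le72h_{(i)}+2\mu.$$
Taking $i=\lceil j/2\rceil$ and applying Lemma 4 proves the first bound in (19).

Since $H$ is locally Lipschitz, these almost everywhere properties of $H'$ imply the asserted global properties of $H$, for example by mollification. □

Let $H_t$ be the mapping obtained from (15) and (16) by deleting all forces with $j>t$. It depends only on $u_1,\dots,u_t$.

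**Lemma 6:** If $t+3b\le K$ and $|\xi_j|\le\tau/(32K)$ for all $j>t$, then $H(x)=H_{t+3b}(x)$.

**Proof:** The truncated complementarity problem also has a unique solution. So it suffices to show that $q_J=0$ for $J>t+3b$.

If $\tau\ge4K$, then $y_j\le-\tau/2<-3|\xi_j|$ for all $j>t$, and the claim follows.

Otherwise $|\xi_j|\le1/8$ for $j>t$. Suppose that $q_J>0$ for some $J>t+3b$. Then $y_J>-3/8$, and (17) gives $y_{J-i}>i-3/8$. For $t<j<J$, we thus have $y_j>5/8$ and
$$q_j\ge\pi_{j0}\ge K^{1-\theta}(y_j-1/4).$$

If $\theta=0$, this gives $Q\ge q_{J-3}>2K$. Then (17) forces $y_{J-1}<0$, a contradiction.

If $\theta=1$, it gives $y_{j-1}\ge\frac32y_j$ for $t+1<j<J$. Hence $y_{t+1}\ge\frac58(\frac32)^{3b-1}>2K$, which again contradicts (17). □

**Lemma 7:** The zero $\bar x$ of (16) satisfies $\|\bar x\|\le2K^{3/2}$ and $\langle u_j,\bar x\rangle\ge K/5$ for all $j$.

**Proof:** Because $Q\le5K\rho$, we can write $2\mu\bar x-Q\nabla\tau=\gamma\bar x$ with $\gamma\in[\mu,2\mu]$. Thus $\bar x$ lies in the span of the $u_j$, and
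$$\gamma\xi_j=\sum_l\beta_l\pi_{jl}\ge q_j\ge0.$$
If $\xi_j>0$, some $(j,l)$ is active, so $\xi_j\le y_j\le2K$. Hence $\|\bar x\|\le2K^{3/2}$, $\tau\le1$ and $q_j\le1/8$.

It follows that $y_j\ge K-1-K/4\ge K/2$. Finally, $1/8\ge\pi_{j0}\ge y_j-2\xi_j$ gives $\xi_j\ge K/5$. □

**Theorem 3:** There are absolute constants $c,N_0>0$ with the following property. Let $\mu>0$ and $s_1\ge s_2\ge\dots\ge2\mu$. Suppose that $N=N_{\rm mon}\ge N_0$ and $n\ge N^8$, and take $\Omega=\mathbb R^n$ and $x_0=0$.

For every randomized method that makes at most $cN/\log^3N$ evaluations, at arbitrary points, there is a mapping satisfying $(G_1)$–$(G_3)$ for which its output $\hat x$ obeys
$$\Pr\big(\|\hat x-\bar x\|>\|x_0-\bar x\|/20\big)\ge3/4.$$
The same statement holds with $N=N_{\rm grad}$ and a gradient mapping.

**Proof:** Use Problem 1 for $N_{\rm mon}$ and Problem 2 for $N_{\rm grad}$. Let $K=2^b$ be the largest power of two with $Cb^2K\le N$. For $N_0$ large, we have $b\ge4$, and $K/(6b)\ge cN/\log^3N$ for an absolute $c>0$.

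After rescaling the mapping, we may assume that $\mu=1/(32K)$. By (4), $s_j\ge\mu(N/j)^{2-\theta}$. Hence Lemma 5 shows that (16) satisfies $(G_1)$–$(G_3)$ for every choice of the $u_j$.

Choose $(u_1,\dots,u_K)$ uniformly among orthonormal frames, and fix the random seed of the method. We may assume that it makes exactly $T\le K/(6b)$ evaluations. Consider an auxiliary run in which the $i$th query $x^{(i)}$ is answered by $H_{3bi}$. Denote the output by $x^{(T+1)}$.

The point $x^{(i)}$ depends only on $u_1,\dots,u_{3b(i-1)}$. Conditionally on these vectors, each later $u_j$ is uniform on the unit sphere of a subspace of dimension at least $n-K$. Chebyshev's inequality gives
$$\Pr\Big(|\langle u_j,x^{(i)}\rangle|>\frac{\tau(x^{(i)})}{32K}\Big)\le\frac{(5120K^3)^2}{n-K}\qquad(j>3b(i-1)).$$
There are at most $K^2$ such pairs $(i,j)$, and $n\ge(16K)^8$. So with probability at least $3/4$, none of these events occurs. In that case, Lemma 6 and induction show that the true run equals the auxiliary run.

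Suppose that, on this event, $\|\hat x-\bar x\|\le\|\bar x\|/20$. By Lemma 7, $\|\hat x\|\le2.1K^{3/2}$, so $\tau(\hat x)\le1$. Since $3bT\le K/2$, we get $|\langle u_j,\hat x\rangle|\le1/8$ for all $j>K/2$. Lemma 7 then gives
$$\|\hat x-\bar x\|\ge\frac K6\sqrt{\frac K2}>\frac{K^{3/2}}{10}\ge\frac{\|\bar x\|}{20},$$
a contradiction.

Thus, for every seed, the method fails with probability at least $3/4$ over the frame. Averaging over seeds gives one frame on which it fails with probability at least $3/4$. □

### A. APPLICATIONS IN IMAGE RESTORATION

Let $B$ be a blurring matrix and $t$ the observed image. We first consider the $\ell_1$ model used in [4], with an added quadratic term:
$$\min_u\ \tfrac12\|t-Bu\|^2+\varrho\|u\|_1+\tfrac\alpha2\|u\|^2,\qquad\varrho,\alpha>0.$$
Let $S_\varrho$ denote soft thresholding at level $\varrho$. The solution is $u=\alpha^{-1}S_\varrho(B^Tw)$, where $w$ is the zero of
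$$H(w)=w-t+\alpha^{-1}BS_\varrho(B^Tw).$$

This is a gradient mapping with $\mu=1$. Its Jacobians have the form $I+\alpha^{-1}BJB^T$, with $J$ diagonal and $0\preceq J\preceq I$. So $(G_2)$ holds with $s_j=1+\sigma_j(B)^2/\alpha$. If $\sigma_r(B)^2\le\alpha$, Theorem 2 solves the equation in $\widetilde O(r)$ evaluations, whatever the number of pixels.

In that example, the large singular values come from one fixed matrix. In the next, their directions move with the image. Divide the rows of $B$ and $t$ into $r-1$ regions $(B_i,t_i)$, and penalize every region whose misfit exceeds a noise level $\delta>0$:
$$f(u)=f_0(u)+\varrho\sum_{i=1}^{r-1}h_\nu\big(\|B_iu-t_i\|-\delta\big),\qquad h_\nu'(s)=\min\{1,s_+/\nu\}.$$
Here $f_0$ is a $\mu$-strongly convex regularizer with an $L_0$-Lipschitz gradient, and $\nu>0$ is a smoothing width.

Almost everywhere, $\nabla^2f$ is the sum of two matrices. The first has norm at most $L_0+\varrho\|B\|^2/\delta$. The second has norm at most $\varrho\|B\|^2/\nu$, and its range lies in the span of the $r-1$ vectors $B_i^T(B_iu-t_i)$. Theorem 2 therefore gives
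$$\widetilde O\Big(r\sqrt{(L_0+\varrho\|B\|^2/\delta)/\mu}\,\Big)$$
evaluations of $\nabla f$, without access to the individual terms. The width $\nu$ enters only through logarithms, whereas the usual accelerated gradient bound grows like $\nu^{-1/2}$.

## IV. CONCLUSION

For Lipschitz strongly monotone equations whose Jacobian singular values are bounded almost everywhere by $s_j\ge2\mu$, the dimension-free evaluation complexity is $\min_j js_j/\mu$, up to logarithmic factors. For gradient mappings it is $\min_j j\sqrt{s_j/\mu}$. The tolerance of CG for large outliers therefore extends to nonlinear equations with discontinuous Jacobians. Its additive bound (3) cannot be attained by any method on the corresponding nonlinear class.

These results concern evaluations of $H$, and the assumptions are imposed on all of $\mathbb R^n$. Our constants are large, and we report no numerical experiments. It remains open to remove the logarithmic gap, and to attain (4) with a short recurrence in place of the centroids.
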